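# Step Sizes, Relaxation and the Solution Selected by the Two-Step Extragradient Method for Monotone Mixed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** When an equilibrium problem has many solutions, the limit of the relaxed two-step extragradient method can depend on the step sizes $\lambda_n$ and the relaxation parameters $\beta_n$. We describe this dependence for mixed variational inequalities whose operator is monotone and $L$-Lipschitz on a real Hilbert space. The parameters are arbitrary sequences bounded away from zero, with $\beta_n\le1$ and $\sup_n\lambda_nL<1$. We prove that the iterates follow a Yosida flow for all time, with an error at most a constant times the initial residual. We deduce a necessary and sufficient condition for two parameter sequences to select the same solution, uniformly over problems, as the initial residual tends to zero at bounded distance from the solution set. For constant parameters the condition is $\lambda(2-\beta)=\lambda'(2-\beta')$. Necessity already holds for affine variational inequalities over convex sets in $\mathbb R^4$.

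**MSC:** 47H05; 47J25; 65K15

**Keywords:** equilibrium problem; extragradient method; relaxation; solution selection; Yosida approximation

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathbb E$, and let $f$ be a bifunction vanishing on the diagonal. We write $EP(f,C)$ for the solution set of the problem

$$\text{find } x^*\in C\text{ with } f(x^*,y)\ge0\quad\text{for all }y\in C.\tag{EP}$$

Tran et al. [1] extended Korpelevich's extragradient method [2] to (EP). Pholasa et al. [3] studied a version with self-adaptive steps $\lambda_n$ and a relaxation step $x_{n+1}=(1-\beta_n)x_n+\beta_nz_n$. They describe its limit as $\lim_nP_{EP(f,C)}(x_n)$, which does not tell us how the limit depends on the tuning. We ask: *which changes of $(\lambda_n)$ and $(\beta_n)$ change the solution that is found?*

The first few iterations can move the limit by an amount comparable to the initial residual. The question concerns the rest of the run, where many short steps can add up to a displacement comparable to the distance from the solution set.

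The classical tool for comparing step sequences is Kobayashi's inequality [4, 5]. For two proximal point sequences of a maximal monotone operator $A$ with a common starting point, it reads

$$\|x_n-x'_m\|^2\le \operatorname{dist}(0,Ax_0)^2\Big[\Big(\sum_{i<n}\lambda_i-\sum_{j<m}\lambda_j'\Big)^2+\sum_{i<n}\lambda_i^2+\sum_{j<m}\lambda_j'^2\Big].$$

It controls the limits only for square-summable steps. Nochetto, Savaré and Verdi [6] obtained error bounds uniform in time for implicit steps when $A$ is a subdifferential or is angle-bounded, which excludes rotations. For smooth operators, Lu [7] derived by local expansion the corrected equation $\dot x=-G(x)+\frac\lambda2G'(x)G(x)$ for the extragradient method.

Long-time comparison of extragradient runs is harder, because the iteration map need not be nonexpansive [8]. The bounds of Zhang et al. [9] for two runs deteriorate with the number of iterations. The residual is monotone when $\beta_n=1$ [8, 10], but the computations in [8] show that this can fail under relaxation.

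We answer the question for monotone mixed variational inequalities, with parameters bounded away from zero, $\beta_n\le1$ and $\sup_n\lambda_nL<1$. Give a run the *clock* $t_n$ and the *cumulative viscosity* $V$ defined by

$$t_n=\sum_{i<n}\beta_i\lambda_i,\qquad V(t_n)=\sum_{i<n}\beta_i\lambda_i^2\Big(1-\frac{\beta_i}2\Big).$$

Our results are as follows.

1. The iterates stay forever within a constant times the initial residual of a flow $\dot X=-A_{\mu(t)}X$. Here $A_\mu$ is the Yosida approximation, and $\mu$ is a local average of the slope of $V$ (Theorem 3.3).
2. Two runs are compared through the *difference* of their cumulative viscosities, where Kobayashi's bound has a sum (Theorem 3.4).
3. The worst-case distance between the two limits vanishes with the initial residual if and only if $V(t)-V'(t)=o(t)$ (Theorem 4.2).

For constant $\lambda$ and $\beta=1$ the flow is $\dot X=-A_{\lambda/2}X$, whose first-order expansion is Lu's equation. Our estimate has no time horizon, permits constraints, and requires no derivative of the operator.

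Section 2 collects preliminaries. Section 3 proves the comparison theorems, and Section 4 proves the converse using variational inequalities. Section 5 gives examples.

## 2. Preliminaries

**Assumption 1.** *The bifunction has the form*

$$f(x,y)=\langle Gx,y-x\rangle+g(y)-g(x),$$

*where $G:\mathbb E\to\mathbb E$ is monotone and $L$-Lipschitz, $g:\mathbb E\to\mathbb R$ is convex and continuous, and $EP(f,C)\ne\emptyset$.*

Such an $f$ satisfies the Lipschitz-type condition of [1, 3] with $c_1=c_2=L/2$. Replacing $f$ by $f/L$ and $\lambda_n$ by $L\lambda_n$, **we take $L=1$ from now on.** We fix $0<a\le\ell<1$. The letter $K$ denotes constants depending only on $a$ and $\ell$.

Put $\varphi=g+\iota_C$, where $\iota_C$ is the indicator function of $C$. The operator $A=G+\partial\varphi$ is maximal monotone, and its zero set is $EP(f,C)$. Its Yosida approximation $A_\mu=(I-(I+\mu A)^{-1})/\mu$ is $1/\mu$-Lipschitz and satisfies

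$$A_\mu x\in A(x-\mu A_\mu x),\qquad \|A_\mu x\|\le\operatorname{dist}(0,Ax);$$

see [11]. Monotonicity gives $\langle A_\mu x-A_\nu x,\mu A_\mu x-\nu A_\nu x\rangle\le0$. It follows that $\mu\|A_\mu x\|$ is nondecreasing in $\mu$, and that $(\mu,x)\mapsto A_\mu x$ is locally Lipschitz.

We use the residual and the distance

$$r(x)=\|x-\operatorname{prox}_\varphi(x-Gx)\|,\qquad D(x)=\operatorname{dist}(x,EP(f,C)).$$

The function $r$ is $3$-Lipschitz. For $y=\operatorname{prox}_\varphi(x-Gx)$ we have $x-y-Gx+Gy\in Ay$, so

$$\|A_\mu x\|\le(2+1/\mu)\,r(x).\tag{2.1}$$

If $u-Gy\in\partial_\varepsilon\varphi(y)$ and $u'-Gy'\in\partial_{\varepsilon'}\varphi(y')$, adding the two subgradient inequalities gives

$$\langle u-u',y-y'\rangle+\varepsilon+\varepsilon'\ge\langle Gy-Gy',y-y'\rangle\ge0.\tag{2.2}$$

We also need the identity

$$2\langle u-U,\nu u-\mu U\rangle=(\nu+\mu)\|u-U\|^2+(\nu-\mu)(\|u\|^2-\|U\|^2).\tag{2.3}$$

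The next lemma is a two-point version of the transportation argument for enlargements of monotone operators [12].

**Lemma 2.1.** *Let $\kappa\in[0,1]$, $\hat x=(1-\kappa)y+\kappa y'$ and $\bar G=(1-\kappa)Gy+\kappa Gy'$. Then*

$$\|G\hat x-\bar G\|^2\le4\kappa\langle Gy-Gy',y-y'\rangle.$$

*Proof.* Average the monotonicity inequalities for $(w,y)$ and $(w,y')$ to get

$$0\le\langle Gw-\bar G,w-\hat x\rangle+\kappa(1-\kappa)\langle Gy-Gy',y-y'\rangle.$$

For $w=\hat x-\frac12(G\hat x-\bar G)$, the first term is at most $-\frac14\|G\hat x-\bar G\|^2$. ∎

**Lemma 2.2.** *Let $W$ be Lipschitz on $[0,\infty)$ with $W(0)=0$, and let $\phi$ have bounded variation and tend to zero. Then $|\int_0^T\dot W\phi|\le\sup|W|\operatorname{Var}\phi$ for all $T$. If $\phi$ is nonincreasing and $|W(t)|\le M+\eta t$, then $|\int_0^T\dot W\phi|\le M\phi(0)+\eta\int_0^\infty\phi$.*

*Proof.* By Fubini's theorem, the integral equals $-\int W(\min\{s,T\})\,d\phi(s)$. ∎

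**Definition 2.3.** A *profile* is a $\frac12$-Lipschitz function $\mu:[0,\infty)\to[a^3/4,1]$. Its *flow* $X_\mu$ is the solution of $\dot X=-A_{\mu(t)}X$ with $X(0)=x_0$.

**Lemma 2.4.** *Let $X=X_\mu$ and $U=-\dot X$. Then $\|U\|$ is nonincreasing,*

$$\|U(0)\|\le Kr(x_0),\qquad\int_0^\infty\|\dot U\|^2\le Kr(x_0)^2,\qquad\int_0^\infty\mu\|U\|^2\le\tfrac12D(x_0)^2,$$

*and $X(t)$ converges weakly to a point of $EP(f,C)$.*

*Proof.* The function $U$ is locally Lipschitz, and $U\in A(X-\mu U)$. Hence $\langle\dot U,\frac d{dt}(X-\mu U)\rangle\ge0$ almost everywhere, that is,

$$\mu\|\dot U\|^2\le-(1+\dot\mu)\langle\dot U,U\rangle.$$

Together with (2.1), this proves the monotonicity and the first two bounds.

For a solution $x^*$ we have $\frac d{dt}\frac12\|X-x^*\|^2\le-\mu\|U\|^2$. This proves the third bound and shows that $U\to0$. The graph of $A$ is weak-strong sequentially closed, so every weak cluster point of $X$ is a solution. Opial's lemma [13] gives convergence. ∎

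**Lemma 2.5.** *Let $\mu,\mu'$ be profiles.*

(i) *If $|\int_0^t(\mu-\mu')|\le M+\eta t$ for all $t$, then*

$$\sup_t\|X_\mu(t)-X_{\mu'}(t)\|^2\le K\big(Mr(x_0)^2+\eta D(x_0)^2\big).$$

(ii) *If both profiles are constant, then*

$$\sup_t\|X_\mu(t)-X_{\mu'}(t)\|\le\tfrac12|\log(\mu/\mu')|\,D(x_0).$$

*Proof.* Monotonicity of $A$ gives

$$\frac d{dt}\|X_\mu-X_{\mu'}\|^2\le-2\langle U-U',\mu U-\mu'U'\rangle.$$

By (2.3), the right side is at most $-(\mu-\mu')(\|U\|^2-\|U'\|^2)$. Lemmas 2.2 and 2.4 yield (i).

The right side is also at most $(\mu-\mu')^2\|U'\|^2/(2\mu)$. For constant profiles, the distance is therefore at most $|\mu-\mu'|D(x_0)/(2\sqrt{\mu\mu'})$. Subdividing the interval between $\mu$ and $\mu'$ ever more finely yields (ii). ∎

## 3. The Algorithm and Its Long-Time Analysis

**Algorithm 1** (relaxed two-step extragradient method)

**Initialization:** Take any $x_0\in\mathbb E$.

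**Step 1:** Take $\lambda_n\in[a,\ell]$ and compute

$$y_n=\arg\min_{y\in C}\{\lambda_nf(x_n,y)+\tfrac12\|x_n-y\|^2\}.$$

**Step 2:** Take $\beta_n\in[a,1]$ and compute

$$z_n=\arg\min_{y\in C}\{\lambda_nf(y_n,y)+\tfrac12\|x_n-y\|^2\},\qquad x_{n+1}=(1-\beta_n)x_n+\beta_nz_n.$$

We call $\Lambda=(\lambda_n,\beta_n)_{n\ge0}$ the *schedule* of the run.

**Remark 3.1.** The schedule may be produced by any adaptive rule that respects these bounds. The convergence argument in [3] also relies on positive lower and upper bounds for $\lambda_n$. The rule printed there does not guarantee the lower bound: its numerator $f(y_n,z_n)$ vanishes whenever $G=0$. We therefore take the bounds as the hypothesis.

Put $h_n=\beta_n\lambda_n\in[a^2,1)$ and $t_n=\sum_{i<n}h_i$. Let $x(t)$ be the piecewise linear curve with $x(t_n)=x_n$. Define

$$\nu(t)=\lambda_n-(t-t_n)\quad(t_n\le t<t_{n+1}),\qquad V(t)=\int_0^t\nu.$$

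Then $0\le\nu\le1$, and the mean of $\nu$ on step $n$ is $\lambda_n(1-\beta_n/2)\ge\lambda_n/2$. Next set

$$v_n=\frac{x_n-y_n}{\lambda_n},\qquad k_n=\frac{y_n-z_n}{\lambda_n},\qquad u_n=v_n+k_n,\qquad\Delta_n=\langle Gy_n-Gx_n,k_n\rangle,$$

$$\zeta_n=u_n-Gy_n,\qquad q_n=\zeta_n+Gz_n,\qquad\varepsilon_n=\varphi(y_n)-\varphi(z_n)-\langle\zeta_n,y_n-z_n\rangle.$$

Dropping the index turns each of these sequences, and also $y_n,z_n,\lambda_n$, into a function of $t$ that is constant on each $[t_n,t_{n+1})$. In this notation,

$$\dot x=-u,\qquad z=x-\nu u,\qquad y=x-\nu u+\lambda k.\tag{3.1}$$

The next lemma is the standard one-step analysis; compare [14].

**Lemma 3.2.** *Under Assumption 1 the following hold.*

(i) *$\zeta\in\partial\varphi(z)\cap\partial_\varepsilon\varphi(y)$, $q\in Az$, $\|q-u\|\le\|k\|$, and*

$$0\le\varepsilon\le\lambda(\Delta-\|k\|^2),\qquad\Delta\le\ell\|v\|\|k\|.$$

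(ii) *The distance from $x_n$ to each solution is nonincreasing. The functions $u,v,k,q$ belong to $L^2(0,\infty)$, and $x_n$ converges weakly to a solution $x^*_\Lambda$.*

(iii) *On $[0,T]$, the norms of $u,v,k,q$ are at most $K_Tr(x_0)$, where $K_T$ depends only on $T$ and $a$.*

*Proof.* The optimality conditions are $v_n-Gx_n\in\partial\varphi(y_n)$ and $\zeta_n\in\partial\varphi(z_n)$. Hence

$$0\le\varepsilon_n\le\langle v_n-Gx_n-\zeta_n,y_n-z_n\rangle=\lambda_n(\Delta_n-\|k_n\|^2).$$

The rest of (i) follows from the definitions and the Lipschitz property.

Applying (2.2) with a solution $x^*$, and using $h_n\le\lambda_n$, we obtain

$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-h_n\lambda_n(\|v_n\|^2+\|k_n\|^2-2\Delta_n).$$

The last bracket is at least $(1-\ell)(\|v_n\|^2+\|k_n\|^2)$. Since $q_n\in Az_n$, Opial's lemma completes (ii).

Finally, apply the monotonicity of $\mu\|B_\mu x\|$ in $\mu$ to the operator $B=Gx_n+\partial\varphi$. It gives $\lambda_n\|v_n\|\le r(x_n)$. As $\|k_n\|\le\|v_n\|$, we get $r(x_{n+1})\le7r(x_n)$, and (iii) follows. ∎

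Associate with the schedule the function

$$\mu(t)=\frac12\int_t^{t+2}\nu.$$

Every interval of length $2$ contains a complete step, so $\mu$ is a profile. Moreover,

$$\Big|V(t)-\int_0^t\mu\Big|=\frac12\Big|\int_0^2\big(V(t+s)-V(t)-V(s)\big)\,ds\Big|\le1.\tag{3.2}$$

**Theorem 3.3.** *Under Assumption 1, every run of Algorithm 1 satisfies*

$$\sup_{t\ge0}\|x(t)-X_\mu(t)\|\le K\,r(x_0).$$

The difficulty is that the velocity $u$ may oscillate and $\|u\|$ need not decrease. We split $u$ into a slow part $m$ and a fast part $p$, choosing the scale by the pigeonhole principle, as is customary in harmonic analysis. Comparing the run with its own past then shows that the fast part is small.

*Proof.* Write $X=X_\mu$, $U=-\dot X$, $d=u-U$ and $R=r(x_0)$. Fix $\delta\in(0,\frac12)$. Until the last line of the proof, $K$ is independent of $\delta$. Put $J=\lceil\delta^{-2}\rceil$, $\tau_j=\delta^{-3j}$ and

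$$\Theta=\int_0^\infty(\|d\|^2+\Delta)+NR^2<\infty.$$

By Lemmas 2.4 and 3.2(iii), we can choose $N=N(\delta,a,\ell)$ so large that each of the following is at most $\delta\sqrt\Theta$:

- $\|U(0)\|$ and $\tau_J\|\dot U\|_{L^2}$;
- the $L^2(0,2\tau_J)$ norms of $u,v,k,q,U$;
- $\|x(s)-x(0)\|$ for $s\le2\tau_J$.

We write $F=O_2(\gamma)$ if $\|F\|_{L^2(0,\infty)}\le K\gamma\sqrt\Theta$, and $F=O_1(\gamma)$ if $\|F\|_{L^1(0,\infty)}\le K\gamma\Theta$. Thus $d,k=O_2(1)$ and $\Delta,\varepsilon=O_1(1)$. Integrals without limits are over $(0,\infty)$.

**Step 1. Choice of scale.** Extend $d$ by zero to $\mathbb R$. The frequency bands

$$\delta^2/\tau_j<|\omega|\le1/(\delta\tau_j),\qquad1\le j\le J,$$

are disjoint. By Plancherel's theorem, one of them carries at most $\delta^2\Theta$ of $\|d\|_{L^2}^2$. Let $\tau$ be the corresponding $\tau_j$, and let $d_0$ be the part of $d$ with frequencies $|\omega|\le\delta^2/\tau$. Put

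$$p=d-d_0,\qquad m=U+d_0.$$

Then $u=m+p$ on $[0,\infty)$, and $\|p\|_{L^2(\mathbb R)}\le\sqrt\Theta$. We claim that

$$\dot m=O_2(\delta/\tau),\qquad p\,1_{[0,2\tau]}=O_2(\delta),\tag{3.3}$$

$$\Big\|\frac1{|I|}\int_Ip(\cdot+s)\,ds\Big\|_{L^2(\mathbb R)}\le3\delta\sqrt\Theta\quad\text{for every interval $I$ with }\tau\le|I|<\infty.\tag{3.4}$$

The frequency support of $d_0$ gives $\|\dot d_0\|_{L^2}\le\delta^2\sqrt\Theta/\tau$ and $\sup\|d_0\|^2\le\delta^2\Theta/\tau$. With the choice of $N$, these prove (3.3). Averaging over $I$ has a Fourier multiplier bounded by $\min\{1,2/(\tau|\omega|)\}$. With the choice of band, this proves (3.4).

**Step 2. Comparison along the direction of motion.** For $s\in[\tau,2\tau]$ write $F^+=F(\cdot+s)$. By (3.3) and (3.4),

$$m^+-m=O_2(\delta),\qquad(x-x^+)/s=m+O_2(\delta).$$

Put $\theta=s-\nu+\nu^+\in[s/2,2s]$. Since $1/\theta\le\delta$, formula (3.1) gives

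$$\frac{y-y^+}\theta=m+O_2(\delta),\qquad\frac{z-z^+}\theta=m+O_2(\delta).\tag{3.5}$$

By (2.2) and the monotonicity of $A$, the functions

$$S_y=\frac{\langle u-u^+,y-y^+\rangle+\varepsilon+\varepsilon^+}\theta,\qquad S_z=\frac{\langle q-q^+,z-z^+\rangle}\theta$$

are nonnegative. For $F\in\{u,q\}$ we have $F-m=O_2(1)$ and $F-F^+=O_2(1)$. Thus (3.5) yields

$$S_y=\langle u-u^+,m\rangle+O_1(\delta),\qquad S_z=\langle q-q^+,m\rangle+O_1(\delta).$$

Furthermore,

$$2\langle F-F^+,m\rangle=\big(\|F\|^2-\|F-m\|^2\big)-\big(\|F^+\|^2-\|F^+-m^+\|^2\big)+O_1(\delta).$$

Its integral is at most $\int_0^s\|F\|^2+K\delta\Theta\le K\delta\Theta$. Since $S_y,S_z\ge0$, we conclude that

$$S_y=O_1(\delta),\qquad S_z=O_1(\delta),\qquad\langle u-u^+,m\rangle=O_1(\delta),\tag{3.6}$$

uniformly for $s\in[\tau,2\tau]$.

**Step 3. Dissipation of the fast part.** Put $b=\nu p-\lambda k=O_2(1)$, so that $y=x-\nu m-b$. We integrate the inequality $\theta S_y\ge0$, using three facts. First,

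$$\int\langle u-u^+,x-x^+\rangle\le\tfrac12\|x(0)-x(s)\|^2\le\delta\Theta.$$

Second, $\langle u-u^+,\nu m-\nu^+m^+\rangle=O_1(\delta)$ by (3.6). Third, $u-u^+=p-p^++O_2(\delta)$. The result is

$$\int\langle p-p^+,b-b^+\rangle\le2\int\varepsilon+K\delta\Theta.$$

Since $b\,1_{[0,2\tau]}=O_2(\delta)$, the left side differs by at most $K\delta\Theta$ from

$$\int\big\langle2p(t)-p(t+s)-p(t-s),\,b(t)\big\rangle\,dt.$$

Averaging over $s\in[\tau,2\tau]$ and using (3.4), we get

$$\int(\nu\|p\|^2-\lambda\langle p,k\rangle-\varepsilon)\le K\delta\Theta.$$

Freezing $m$ at the left endpoint of each step changes $p$ by $O_2(\delta)$ and makes it constant on each step. The mean of $\nu$ on a step is at least $\lambda/2$. Hence we may replace $\nu$ by $\lambda/2$ in the last inequality, after enlarging $K$. Using $\varepsilon\le\lambda(\Delta-\|k\|^2)$ and $p-k=v-m$, we arrive at

$$\int\lambda\big(\|v-m\|^2+\|k\|^2-2\Delta\big)\le K\delta\Theta.\tag{3.7}$$

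**Step 4. Estimate of $\Delta$.** Take $s=\tau$ and $\kappa=\lambda^+/\theta\le\delta$. Let $\check x=y+\lambda v$, which equals $x_n$ on step $n$. Put

$$\hat x=y^++\kappa(y-y^+),\qquad\bar G=Gy^++\kappa(Gy-Gy^+).$$

Then

$$\Delta^+=\langle G\hat x-G\check x^+,k^+\rangle+\langle\bar G-G\hat x,k^+\rangle+\kappa\langle Gy^+-Gy,k^+\rangle.\tag{3.8}$$

By (3.5), $\hat x-\check x^+=\lambda^+(m^+-v^+)+O_2(\delta)$. So the first term is at most $\ell\|v^+-m^+\|\|k^+\|+O_1(\delta)$.

Lemma 2.1 and (2.2) give $\|\bar G-G\hat x\|^2\le4\kappa\theta S_y\le4S_y$. By (3.6), the second term is $O_1(\sqrt\delta)$.

Since $Gy=u-\zeta$, the third term equals

$$\kappa\langle u^+-u,k^+\rangle+\theta^{-1}\langle\zeta-\zeta^+,y^+-z^+\rangle.$$

The first summand is $O_1(\delta)$. For the second, the subgradient inequalities at $z$ and $z^+$ give

$$\begin{aligned}\langle\zeta-\zeta^+,y^+-z^+\rangle&\le\varepsilon^++\varphi(z^+)-\varphi(z)+\langle\zeta,z-z^+\rangle\\&\le\varepsilon^++\langle\zeta-\zeta^+,z-z^+\rangle\le\varepsilon^++\theta S_z.\end{aligned}$$

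So the third term in (3.8) is bounded above by an $O_1(\delta)$ function. Also $\Delta\,1_{[0,\tau]}=O_1(\delta)$ by the choice of $N$. Therefore

$$\Delta\le\ell\|v-m\|\|k\|+O_1(\sqrt\delta).$$

Substituting in (3.7) and using $\ell<1$, we obtain

$$\|p\|^2+\|k\|^2+\Delta+\varepsilon=O_1(\sqrt\delta).\tag{3.9}$$

**Step 5. Variation of the speed.** For $s\in[\tau,2\tau]$, estimates (3.6) and (3.9) show that

$$\|u\|^2-\|u^+\|^2=2\langle u-u^+,m\rangle+\|u-m\|^2-\|u^+-m\|^2=O_1(\sqrt\delta).$$

Use this with $s=\tau+a^2$ at time $t$, and with $s=\tau$ at time $t+a^2$. Subtraction gives

$$\|u\|^2-\|u(\cdot+a^2)\|^2=O_1(\sqrt\delta).$$

On $[t_{n+1}-a^2,t_{n+1})$ this function equals $\|u_n\|^2-\|u_{n+1}\|^2$. Hence

$$\operatorname{Var}\|u\|^2\le K\sqrt\delta\,\Theta.\tag{3.10}$$

**Step 6. Comparison with the flow.** Apply (2.2) to $(y,u)$ and $(X-\mu U,U)$. By (3.1) and (2.3),

$$\frac d{dt}\|x-X\|^2\le-(\nu+\mu)\|d\|^2-(\nu-\mu)(\|u\|^2-\|U\|^2)+2\lambda\langle d,k\rangle+2\varepsilon.$$

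Integrate over $[0,T]$. Lemma 2.2 and (3.2) bound the contribution of the second term by $\operatorname{Var}\|u\|^2+\|U(0)\|^2$. With (3.9) and (3.10), this gives

$$\|x(T)-X(T)\|^2+\frac{a^3}4\int_0^T\|d\|^2\le K\delta^{1/4}\Theta\qquad(T\ge0).\tag{3.11}$$

Letting $T\to\infty$ and using (3.9) again, we find $\Theta\le K\delta^{1/4}\Theta+NR^2$. Now fix $\delta=\delta(a,\ell)$ with $K\delta^{1/4}\le\frac12$. Then $\Theta\le2NR^2$, and (3.11) proves the theorem. ∎

**Theorem 3.4.** *Let Assumption 1 hold. Run Algorithm 1 from $x_0$ with schedules $\Lambda$ and $\Lambda'$, and suppose that*

$$|V(t)-V'(t)|\le M+\eta t\qquad(t\ge0),$$

*where $M,\eta\ge0$. Then*

$$\|x^*_\Lambda-x^*_{\Lambda'}\|^2\le\sup_t\|x(t)-x'(t)\|^2\le K\big((1+M)\,r(x_0)^2+\eta D(x_0)^2\big).$$

*Proof.* The first inequality is weak lower semicontinuity of the norm. By (3.2), the associated profiles satisfy $|\int_0^t(\mu-\mu')|\le M+2+\eta t$. Combine Lemma 2.5(i) with Theorem 3.3 for each run. ∎

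For a constant profile $\bar\nu$, let $Q_{\bar\nu}(x_0)$ denote the weak limit of $X_{\bar\nu}$.

**Corollary 3.5.** *Let Assumption 1 hold, and suppose that $|V(t)-\bar\nu t|\le M$ for all $t$. Then*

$$\|x^*_\Lambda-Q_{\bar\nu}(x_0)\|\le\sup_t\|x(t)-X_{\bar\nu}(t)\|\le K\sqrt{1+M}\;r(x_0).$$

*The hypothesis holds with $M=1$ whenever $\lambda_n(1-\beta_n/2)=\bar\nu$ for all $n$.*

*Proof.* The step means of $\nu$ lie in $[a/2,1]$, hence so does $\bar\nu$. Apply Theorem 3.3, (3.2) and Lemma 2.5(i). In the last case $V(t_n)=\bar\nu t_n$, and every step has length at most $1$. ∎

## 4. Application to Variational Inequality Problems

When $g=0$, problem (EP) is the variational inequality for $G$ on $C$, and

$$y_n=P_C(x_n-\lambda_nGx_n),\qquad z_n=P_C(x_n-\lambda_nGy_n).$$

We show that such problems detect every failure of $V(t)-V'(t)=o(t)$.

**Definition 4.1.** For two schedules, put

$$\eta(\Lambda,\Lambda')=\limsup_{t\to\infty}\frac{|V(t)-V'(t)|}t,\qquad\mathcal D(\Lambda,\Lambda')=\lim_{\rho\downarrow0}\;\sup\|x^*_\Lambda-x^*_{\Lambda'}\|.$$

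The supremum is over all Hilbert spaces, all problems satisfying Assumption 1 with $L=1$, and all common starting points with $D(x_0)\le1$ and $r(x_0)\le\rho$.

**Theorem 4.2.** *For any two schedules of Algorithm 1,*

$$\frac{\eta(\Lambda,\Lambda')}{100}\le\mathcal D(\Lambda,\Lambda')\le K\sqrt{\eta(\Lambda,\Lambda')}.$$

*In particular, $\mathcal D=0$ if and only if $V(t)-V'(t)=o(t)$. For constant schedules, with $\bar\nu=\lambda(1-\beta/2)$ and $\bar\nu'=\lambda'(1-\beta'/2)$,*

$$\frac{|\bar\nu-\bar\nu'|}{100}\le\mathcal D(\Lambda,\Lambda')\le\frac12\Big|\log\frac{\bar\nu}{\bar\nu'}\Big|.$$

*The lower bounds remain valid if the supremum is restricted to variational inequalities in $\mathbb R^4$ with an affine operator whose linear part is skew-symmetric.*

*Proof.* Write $\eta=\eta(\Lambda,\Lambda')$. Theorem 3.4, applied with any slope larger than $\eta$, gives the first upper bound. Corollary 3.5 and Lemma 2.5(ii) give the second. For constant schedules $\eta=|\bar\nu-\bar\nu'|$, so it remains to prove $\mathcal D\ge\eta/100$ when $\eta>0$.

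There are arbitrarily large $T$ with $|V'(T)-V(T)|\ge\eta T/2$. Take one, and exchange the schedules if necessary so that $V(T)<V'(T)$. Put

$$\omega=T^{-1/2},\qquad\rho_1=e^{-V(T)/T},\qquad\rho_2=e^{-V'(T)/T},\qquad\gamma=2+\frac{\rho_1+\rho_2}2.$$

Since $V'(T)\le T$, we have $\rho_1-\rho_2\ge\eta/(2e)$. On $\mathbb C\times\mathbb R\times\mathbb R=\mathbb R^4$ define

$$G(\xi,w,c)=(i\omega\xi,\,0,\,-\omega^2),\qquad C=\{(\xi,w,c):\ |\xi|+2c-w\le\gamma,\ c\le1\},$$

and start from $x_0=(1,0,0)$. The coordinate $\xi$ measures viscosity, $c$ measures time, and $w$ records contact with the first constraint.

The point $(0,0,1)$ is a solution, so $D(x_0)\le\sqrt2$. Also $r(x_0)\le2\omega$. In either run, write $x_n=(\xi_n,w_n,c_n)\in C$. Lemma 3.2(ii) gives $|\xi_n|\le\sqrt2$, and hence $y_n-x_n$ and $z_n-x_n$ are $O(\omega)$. Here and below, the implied constants depend only on $a$.

We have $x_{n+1}=x_n-h_n(Gy_n+\zeta_n)$, where the normal vector $\zeta_n\in N_C(z_n)$ has the form

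$$\zeta_n=\alpha_n(e_n,-1,2)+\tilde\alpha_n(0,0,1),\qquad\alpha_n,\tilde\alpha_n\ge0,\quad|e_n|\le1.$$

Thus $w_{n+1}-w_n=h_n\alpha_n\ge0$ and $c_n\le t_n/T$.

The set $C$ is invariant under rotations of $\xi$, so $x_n-\lambda_nGx_n$ is within $O(\omega^2)$ of $C$. The first coordinate of $y_n$ is therefore $(1-i\lambda_n\omega)\xi_n+O(\omega^2)$. Consequently,

$$\xi_{n+1}=\chi_n\xi_n-(w_{n+1}-w_n)e_n+O(\omega^3),\qquad\chi_n=1-ih_n\omega-h_n\lambda_n\omega^2.\tag{4.1}$$

If the first constraint is inactive at both $y_n$ and $z_n$, then $\xi_{n+1}=\chi_n\xi_n$ exactly. For small $\omega$,

$$\log|\chi_n|=-\omega^2\big(V(t_{n+1})-V(t_n)\big)+O(\omega^4)<0.\tag{4.2}$$

There are $O(\omega^{-2})$ steps before time $T$.

*The run with $\Lambda'$ never touches the first constraint.* Suppose that this constraint was inactive at all earlier steps. Then $w'_n=0$ and $\xi'_n=\prod_{j<n}\chi'_j$. The function $t\mapsto e^{-V'(t)/T}+2t/T$ increases on $[0,T]$. After time $T$, the modulus $|\xi'_n|$ keeps decreasing and $c_n'\le1$. By (4.2),

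$$|\xi_n'|+2c_n'\le\rho_2+2+O(\omega^2)\le\gamma-\frac\eta{4e}+O(\omega^2).$$

For large $T$, the constraint is therefore inactive at $y_n'$ and $z_n'$ as well. By induction, $w'_n=0$ for all $n$.

*The run with $\Lambda$ is displaced.* Let $n$ be the last index with $t_n\le T-1$. For $j\le n$, the last coordinate of $z_j$ is at most $(t_j+\lambda_j)/T<1$, so $\tilde\alpha_j=0$. Hence

$$c_n=t_n/T-2w_n=1-2w_n-O(\omega^2).$$

Equations (4.1) and (4.2) give $|\xi_n|\ge\rho_1-w_n-O(\omega)$. Since $x_n\in C$, it follows that $\gamma\ge\rho_1+2-6w_n-O(\omega)$. Thus

$$w_n\ge\frac\eta{24e}-O(\omega).$$

The sequence $(w_n)$ is nondecreasing, so the two limits are at least this far apart.

Shrink the whole example by the factor $1/\sqrt2$. This preserves the Lipschitz constant and makes $D(x_0)\le1$. Letting $T\to\infty$ gives $\mathcal D\ge\eta/(24\sqrt2\,e)\ge\eta/100$. ∎

## 5. Examples

The following are consequences of the theorems, with $L=1$.

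**Example 5.1** (constant parameters). The choices $(\lambda,\beta)=(0.6,1)$ and $(0.4,0.5)$ both have $\bar\nu=0.3$. On every problem satisfying Assumption 1, their limits differ by at most $Kr(x_0)$, however far $x_0$ is from the solution set. The choice $(0.4,1)$ has $\bar\nu=0.2$, and its discrepancy $\mathcal D$ from either of them is positive. So relaxation alone can change the selected solution, and a change of step can compensate for it.

**Example 5.2** (alternating steps). Let $\beta_n=1$, and let $\lambda_n$ alternate between $0.2$ and $0.6$. Each period adds $0.8$ to the clock and $0.2$ to $V$, so $\bar\nu=0.25$. Up to $Kr(x_0)$, this run selects the same solution as the constant step $0.5$. Its discrepancy from the mean step $0.4$ is positive.

**Example 5.3** (self-adaptive steps). Fix $\bar\nu\in[a,\ell/2]$. Let any adaptive rule choose $\lambda_n\in[\bar\nu/(1-a/2),\,2\bar\nu]$, and set

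$$\beta_n=2\Big(1-\frac{\bar\nu}{\lambda_n}\Big)\in[a,1].$$

By Corollary 3.5, the limit lies within $Kr(x_0)$ of $Q_{\bar\nu}(x_0)$. This point does not depend on the rule or on the steps it happens to choose.

## 6. Conclusion

For monotone Lipschitz mixed variational inequalities and the schedules of Algorithm 1, the cumulative viscosity determines the selected solution up to a constant times the initial residual. Two schedules agree in the small-residual limit exactly when their cumulative viscosities differ by $o(t)$.

The constant in Theorem 3.3 is independent of the dimension and of the problem, but our proof makes it very large. For general schedules we have not determined the order of $\mathcal D$ between $\eta$ and $\sqrt\eta$; for constant schedules it is $\eta$. The proof uses monotonicity on the whole space and does not cover general pseudomonotone bifunctions.
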